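# Theoretical Analysis of the Cost of Pooling in Offline Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive behavioral cloning with the union dataset (NBCU) fits one policy to the pooled trajectories of an expert and a behavior policy. With infinite data, it attains their average value. This paper asks what pooling costs with $N$ trajectories. In a discounted tabular MDP with effective horizon $H$, cloning two deterministic stationary demonstrators separately loses at most $|\mathcal S|H/N$. We show that cloning their union can lose order $|\mathcal S|H^{5/4}/N$, even with two actions and an optimal expert. The exponent $5/4$ is exact for the $1/N$ term: up to a logarithm, no mixture of stationary policies does worse. For demonstrators with arbitrary memory, we prove that the loss is $O(|\mathcal S|H^{3/2}/N)$ at every sample size, and that this order is attained. The same argument gives $O(|\mathcal S|H^2/N)$ for time-indexed policies, which fills a gap in the existing analysis of NBCU and removes its logarithmic factor.

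## 1 Introduction

Demonstration datasets often have several sources. The simplest way to use them is to concatenate them and run behavioral cloning (BC). Li, Xu, Yu and Luo (2023) call this method NBCU. When a fraction $\eta$ of the trajectories comes from an expert $\pi^{\rm E}$ and the rest from a behavior policy $\pi^\beta$, their Theorem 2 bounds its expected imitation gap, up to a constant, by

$$(1-\eta)\big(V(\pi^{\rm E})-V(\pi^\beta)\big)+\frac{|\mathcal S|H^2\log N}{N}.$$

The first term is the population error. For the second, their proof treats the union as a sample from the Markov policy with the same state-action marginals, and applies a single-demonstrator theorem.

However, a trajectory in the union keeps the same demonstrator throughout. Its marginals agree with those of the Markov policy, but its joint law does not. The clone's errors at different states therefore become correlated, and these errors multiply along a rollout. This raises two questions. **(Q1)** Does NBCU really converge at rate $1/N$, with no dependence on the number of actions? **(Q2)** Is cloning the union statistically harder than cloning its parts, and if so, by how much?

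We answer (Q1) affirmatively for arbitrary history-dependent demonstrators (Theorem 1). The error is $O(|\mathcal S|H^2/N)$ in the time-indexed setting of Li et al. It is $O(|\mathcal S|H^{3/2}/N)$ in the discounted setting, where one table is shared by all time steps. The latter bound is tight (Proposition 2).

For (Q2), we find that pooling costs a fractional power of the horizon. Two deterministic stationary policies, each of which can be cloned with error $|\mathcal S|H/N$, can have a union with error of order $|\mathcal S|H^{5/4}/N$ (Theorem 2). We also compute the coefficient of $1/N$ on every instance (Lemma 1), and show that $5/4$ is its worst-case exponent over all mixtures of stationary policies (Theorem 3).

## 2 Related Work

**Cloning a Single Demonstrator.** For time-indexed tabular BC, Rajaraman et al. (2020) prove the rate $|\mathcal S|H^2/N$ for deterministic experts, with a matching lower bound. They obtain $|\mathcal S|H^2\log N/N$ for stochastic Markov experts. Foster et al. (2024) show that sharing parameters across time gives linear horizon dependence for deterministic experts. Our results show that pooling loses part of this gain. The exponent $3/2$ also appears in Rajaraman et al. (2021), for the different problem of imitating a deterministic expert with known transitions.

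**Heterogeneous and Non-Markovian Demonstrators.** Any policy's occupancy measure is reproduced by a Markov policy (Puterman, 2014; Laroche et al., 2022). This is a population statement and does not control the sampling bias. Moulin et al. (2025) allow arbitrary experts under value realizability and obtain an $N^{-1/2}$ rate. Sheebaelhamd et al. (2026) imitate several experts, separating their data at states where they diverge. Lazzati et al. (2026, Appendix C) note that demonstrations moving in opposite directions are cloned into a random walk. Our hard instance uses this effect as one component.

**Techniques.** Lemma 1 is a second-order expansion in the spirit of Mannor et al. (2007), who study values computed from an estimated model. Lemma 4 follows the Bellman-function approach to Carleson embedding (Nazarov et al., 2001). Lemma 5 is a leave-one-out argument of the kind used for ridge regression by Mourtada and Rosasco (2022).

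## 3 Preliminary

**Markov Decision Process.** Consider finite spaces $\mathcal S,\mathcal A$, a transition kernel $P$, rewards $r\in[0,1]$, an initial law $\rho$ and a discount $\gamma$, with $H=1/(1-\gamma)\ge2$. A trajectory $(s_1,a_1,\dots,s_T,a_T)$ is a rollout cut at an independent geometric time $T\ge1$ with mean $H$. Thus $V(\pi)=\mathbb E\sum_{t\le T}r(s_t,a_t)$ is the usual discounted value.

In the *time-indexed setting*, $T=H$ is fixed and the states are pairs $(h,s)$. We use this setting only in Theorem 1(b). The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Assumption 1.** The dataset consists of $N$ independent trajectories. Each is generated by $\pi^{\rm E}$ with probability $\eta$ and by $\pi^\beta$ otherwise. Both policies may be randomized and history-dependent.

We call the pool *stationary* if each source draws a stationary, possibly stochastic, policy before the episode and then follows it.

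**NBCU and Its Excess Gap.** Let $n(s,a)$ and $n(s)$ be the visit counts in the dataset. NBCU outputs $\hat\pi(a|s)=n(s,a)/n(s)$, and plays uniformly where $n(s)=0$.

Let $d(s,a)$ and $d(s)$ be the expected counts in one trajectory, and put $\pi^{\rm mix}(a|s)=d(s,a)/d(s)$. The flow equations show that $\pi^{\rm mix}$ has the same expected counts. Hence $V(\pi^{\rm mix})=\eta V(\pi^{\rm E})+(1-\eta)V(\pi^\beta)$, and

$$\mathbb E\big[V(\pi^{\rm E})-V(\hat\pi)\big]=(1-\eta)\big(V(\pi^{\rm E})-V(\pi^\beta)\big)+\Delta_N,\qquad \Delta_N\triangleq V(\pi^{\rm mix})-\mathbb E V(\hat\pi).$$

We study the *excess gap* $\Delta_N$.

**Two Sampling Errors.** All vectors and matrices are indexed by the states with $d(s)>0$, and $d_{\min}$ is the smallest such $d(s)$. Let $v$ and $A$ be the value and advantage functions of $\pi^{\rm mix}$, divided by $H$. Then $v\in[0,1]$ and $|A|\le1$.

For one trajectory, put $\nu_0=\rho$ and $\nu_t=\gamma P(\cdot|s_t,a_t)$. Write $\mathbf 1_s$ for the indicator vector of $s$, with $\mathbf 1_{s_{T+1}}=0$. Define

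$$\xi=\sum_{t=0}^T(\mathbf 1_{s_{t+1}}-\nu_t),\qquad \zeta=\sum_{t=1}^TA(s_t,a_t)\mathbf 1_{s_t}.$$

The vector $\xi$ records the transition noise. The vector $\zeta$ records how much better than average the actions were at each state. Both have mean zero. Their sums over the dataset are $\hat\xi$ and $\hat\zeta$.

## 4 Analysis of NBCU with Arbitrary Demonstrators

### 4.1 Baseline: Separate Cloning

Consider a learner that clones the two sources separately. At the start of an episode, it selects one clone with probability equal to that source's share of the data. Call this policy $\pi^{\rm sep}$. The standard missing-mass argument gives the following bound.

**Proposition 1.** *Under Assumption 1, if $\pi^{\rm E}$ and $\pi^\beta$ are deterministic and stationary, then $|V(\pi^{\rm mix})-\mathbb EV(\pi^{\rm sep})|\le|\mathcal S|H/N$.*

All proofs are in the appendices.

### 4.2 Main Results of NBCU

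**Theorem 1.** *Under Assumption 1, the following hold for every $N\ge1$.*

*(a) In the discounted setting, $|\Delta_N|\lesssim|\mathcal S|H^{3/2}/N$.*

*(b) In the time-indexed setting, $|\Delta_N|\lesssim|\mathcal S|H^2/N$.*

Part (b) establishes the bound stated by Li et al. without its logarithm. Because it is two-sided, it also shows that their population term is present on every instance.

The proof starts from an exact identity. If $\hat v$ is the value function of $\hat\pi$ divided by $H$, then

$$\Delta_N=\frac HN\,\mathbb E\big[\hat\xi^\top(\hat v-v)\big].\tag{1}$$

We bound the squared increments of $\hat v-v$ along the data. Their expected sum is $O(|\mathcal S|H)$ regardless of $N$. Since $\hat\xi$ has only $|\mathcal S|$ coordinates, Cauchy–Schwarz then gives part (a). This argument is sharp.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1)$, $|\mathcal S|\ge9$ and $H\ge C$. There exist an MDP with four actions, an optimal deterministic expert with memory, and a deterministic stationary behavior policy such that*

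$$|\Delta_N|\gtrsim\frac{|\mathcal S|H^{3/2}}N\qquad\text{for all }N\ge|\mathcal S|\Big(\frac H{\eta(1-\eta)}\Big)^C.$$

## 5 Analysis of NBCU with Stationary Demonstrators

Proposition 2 uses memory. To isolate the effect of pooling, we turn to stationary pools and first identify the leading term of $\Delta_N$. Let $g(z,y)$ be the expected number of visits to $y$ when $\pi^{\rm mix}$ starts from $z$. Put $G(z,y)=g(z,y)/d(y)$.

**Lemma 1 (Expansion).** *Under Assumption 1, let $\kappa=H\,\mathbb E[\xi^\top G\zeta]$. Then*

$$\Big|\Delta_N-\frac\kappa N\Big|\lesssim\frac{|\mathcal S|^5H^6}{d_{\min}^2N^{3/2}}.$$

If the trajectories were rollouts of $\pi^{\rm mix}$, then $\xi$ and $\zeta$ would be orthogonal martingales and $\kappa$ would vanish. So $\kappa$ measures what is missed when the union is replaced by its marginals.

### 5.1 Negative Result of NBCU with Two Stationary Policies

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1)$ and $\min\{|\mathcal S|,H^{1/4}\}\ge C\log H$. There exist an MDP with two actions and deterministic stationary policies $\pi^{\rm E},\pi^\beta$, with $\pi^{\rm E}$ optimal, such that*

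$$\Delta_N\gtrsim\frac{|\mathcal S|H}N\min\{|\mathcal S|,H^{1/4}\}\qquad\text{for all }N\ge|\mathcal S|\Big(\frac H{\eta(1-\eta)}\Big)^C.$$

In the hard instance, the two policies travel around a ring of $m$ states in opposite directions, so $\pi^{\rm mix}$ diffuses. The expert rarely enters the ring, but then stays for about $m^4$ steps. A surplus of such episodes gives the clone a drift.

The expert enters only after a sequence of coin flips has produced $m$ more heads than tails. Those extra heads also change the counts that determine *where* the clone enters the ring. The same episodes therefore cause both errors, and their product has a nonzero mean.

### 5.2 Positive Result of NBCU with Stationary Pools

We now show that this construction is essentially the worst possible. For $U\subseteq\mathcal S$, let $g_U(z,y)$ count only the visits made before entering $U$, and put $G_U(z,y)=g_U(z,y)/d(y)$.

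The first lemma uses stationarity to control correlations over short paths. For $c:\mathcal S\times\mathcal A\to[-1,1]$, define $\zeta_c$ like $\zeta$ with $c$ in place of $A$. Let $\bar c(y)=\sum_a\pi^{\rm mix}(a|y)|c(y,a)|$.

**Lemma 2 (Short Paths).** *For a stationary pool and every $U$,*

$$\big|\mathbb E[\xi^\top G_U\zeta_c]\big|\le|\mathcal S|+4\log(|\mathcal S|H)\sum_{z,y}g_U(z,y)\,\bar c(y).$$

The remaining paths pass through $U$, so their contribution has low rank.

**Lemma 3 (Long Paths).** *Under Assumption 1, for every $U$,*

$$\big|\mathbb E[\xi^\top(G-G_U)\zeta]\big|\lesssim\sqrt H\,|U|.$$

A random set $U$ of density $H^{-1/4}$ balances the two bounds.

**Theorem 3.** *For every stationary pool,*

$$|\kappa|\lesssim|\mathcal S|H\min\{|\mathcal S|,H^{1/4}\}\log(|\mathcal S|H).$$

*The same bound holds for $N|\Delta_N|$ whenever $N\ge|\mathcal S|^8H^{10}/d_{\min}^4$.*

The bound does not depend on the number of pooled policies. Two already attain it up to the logarithm.

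**Summary.** Table 1 collects the discounted results for $|\mathcal S|\ge H^{1/4}$.

*Table 1: Worst-case error relative to $V(\pi^{\rm mix})$.*

| Demonstrators | Learner | Error | Range of the upper bound |
|---|---|---|---|
| Two deterministic stationary policies | Separate cloning | $O(\lvert\mathcal S\rvert H/N)$ | all $N$ |
| Stationary pool | NBCU | $\widetilde\Theta(\lvert\mathcal S\rvert H^{5/4}/N)$ | large $N$ |
| Arbitrary memory | NBCU | $\Theta(\lvert\mathcal S\rvert H^{3/2}/N)$ | all $N$ |

## 6 Conclusion

NBCU converges at rate $1/N$ for all demonstrators, but its horizon dependence is sensitive to how the data were produced. Pooling stationary policies can cost a factor $H^{1/4}$, and memory can raise this factor to $H^{1/2}$.

There are two limitations. First, the lower bounds concern NBCU and are not minimax bounds. Second, the sample threshold in Theorem 3 depends on $d_{\min}$. For a bound that is uniform over all $N$ and all stationary pools, our results only place the horizon exponent between $5/4$ and $3/2$.

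## A Proof of Upper Bounds in Section 4

### A.1 Proof of Proposition 1

Suppose a source contributes $n\ge1$ trajectories, and let $q_s$ be the probability that one of its episodes visits $s$. Its clone agrees with it until an unseen state is reached. That event has probability at most $\sum_sq_s(1-q_s)^n\le|\mathcal S|/(en)$, and it changes the remaining value by at most $H$. Multiply by the selection probability $n/N$ and sum over the two sources. The expected selection probabilities are $\eta$ and $1-\eta$, so the claim follows. ∎

### A.2 Auxiliary Results

Set $s_0=s_{T+1}=\bot$, $r_0=0$, $r_t=r(s_t,a_t)/H$ and $A_t=A(s_t,a_t)$. Extend $v$ and every test function $f$ by zero at $\bot$. Let $\mathbb E_t$ denote expectation over $s'\sim\nu_t$, with the missing mass placed on $\bot$.

Put $C_t=\operatorname{diag}(\nu_t)-\nu_t\nu_t^\top\preceq I$, so that $f^\top C_tf$ is the variance of $f(s')$. Since $\xi$ is a sum of martingale differences,

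$$\Sigma\triangleq\mathbb E\xi\xi^\top=\mathbb E\sum_{t=0}^TC_t.$$

Let $\Gamma$ be the diagonal matrix with entries $\sum_ad(s,a)A(s,a)^2$. Then

$$\mathbb E\zeta\zeta^\top\preceq4H\,\Gamma.\tag{2}$$

To see this, condition on the uncut rollout and put $x_t=\gamma^{(t-1)/2}f(s_t)A_t$. Averaging over $T$ gives

$$\mathbb E_T(\zeta^\top f)^2=\sum_{t,t'}x_tx_{t'}\gamma^{|t-t'|/2}\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\sum_tx_t^2\le4H\sum_tx_t^2,$$

and $\mathbb E\sum_tx_t^2=f^\top\Gamma f$.

Define the random matrix $L=\sum_{t=1}^T\mathbf 1_{s_t}(\mathbf 1_{s_t}-\nu_t)^\top$. Its mean is $\bar L=\operatorname{diag}(d)(I-\gamma P^{\pi^{\rm mix}})$, so $G=\bar L^{-1}$.

Put $w=1+v\in[1,2]$, $\psi=1+1/w$ and $\Phi=\psi f^2$. For a step from $s_t$ to $s'$, write

$$X=f(s')-f(s_t),\qquad Y=\frac{f(s_t)}{w(s_t)}\big(v(s')-v(s_t)\big).$$

The *energy* of $f$ along the trajectory is

$$\mathcal E(f)=\sum_{t=0}^T\Big(\mathbb E_t[X^2+Y^2]+\frac{f(s_t)^2}{w(s_t)^2}r_t\Big).$$

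**Lemma 4.** *For every trajectory and every $f$,*

$$\tfrac14\mathcal E(f)\le-\xi^\top\Phi+\sum_s\Big(2\psi f\cdot Lf+\frac{f^2}{w^2}\zeta\Big)(s),\tag{3}$$

$$\sum_{t=0}^Tf^\top C_tf\le\mathcal E(f),\qquad\sum_{t=1}^Tf(s_t)^2A_t^2\le8\,\mathcal E(f).\tag{4}$$

*If $\|f\|_\infty\le1$, then also $\sum_t\Phi^\top C_t\Phi\le17\,\mathcal E(f)$.*

*Proof.* Evaluate $f,w,\psi$ at $s_t$ unless indicated otherwise. Direct expansion gives

$$\Phi(s')-\Phi(s_t)=2\psi fX-\frac{f^2}{w^2}\big(v(s')-v(s_t)\big)+X^2+\frac{(X-Y)^2}{w(s')}.$$

The last two terms sum to at least $X^2+\frac12(X-Y)^2\ge\frac14(X^2+Y^2)$. For $t\ge1$ we have $\mathbb E_t[v(s')-v(s_t)]=A_t-r_t$, and for $t=0$ we have $f(s_0)=0$. Apply $\mathbb E_t$ and sum over $t$. The left side sums to $-\xi^\top\Phi$, because the trajectory starts and ends at $\bot$. This proves (3).

The first bound in (4) follows from $f^\top C_tf\le\mathbb E_tX^2$. The second follows from $A_t^2\le2r_t+2\mathbb E_t(v(s')-v(s_t))^2$ and $w^2\le4$.

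Finally, if $\|f\|_\infty\le1$, then $|\Phi(s')-\Phi(s_t)|\le4|X|+|Y|$. The square of this is at most $17(X^2+Y^2)$. ∎

**Lemma 5.** *Let $(x_i,M_i)$ be independent pairs with $x_i\in\mathbb R^n$, $\mathbb Ex_i=0$, $0\preceq M_i\preceq\lambda I$ and $\mathbb Ex_ix_i^\top\preceq\alpha\,\mathbb EM_i$. Put $x=\sum_ix_i$ and $M=\sum_iM_i$. Then $Z=x^\top(M+\lambda I)^{-1}x$ satisfies $\mathbb EZ\le6\alpha n$.*

*Proof.* Let $R=(M+\lambda I)^{-1}$ and $R_i=(M-M_i+\lambda I)^{-1}$. Put $u=Rx$ and $u_i=R_i(x-x_i)$. Then $u-u_i=R_i(x_i-M_iu)$, and $u_i$ is independent of $x_i$. Hence

$$\mathbb EZ=Q-\sum_i\mathbb E\,x_i^\top R_iM_iu,\qquad Q\triangleq\sum_i\mathbb E\,x_i^\top R_ix_i.$$

Since $M_i\preceq R_i^{-1}$, we have $R_iM_iR_i\preceq R_i$ and $R_i\preceq2R$. By the first fact and Cauchy–Schwarz, the subtracted sum has absolute value at most $\sqrt{Q\,\mathbb Eu^\top Mu}\le\sqrt{Q\,\mathbb EZ}$. Thus $\mathbb EZ\le3Q$. By independence and the second fact,

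$$Q\le\alpha\sum_i\mathbb E\operatorname{tr}(R_iM_i)\le2\alpha\,\mathbb E\operatorname{tr}(RM)\le2\alpha n.\qquad∎$$

### A.3 Proof of Theorem 1

Let $\hat L$ and $\hat{\mathcal E}$ be the sums of $L$ and $\mathcal E$ over the dataset. Put $D=\hat v-v$, so $\|D\|_\infty\le1$.

At each state, the advantages under $\hat\pi$ of the recorded actions sum to zero. Subtracting their advantages under $\pi^{\rm mix}$ gives

$$\hat LD=\hat\zeta.\tag{5}$$

Both sides vanish at unvisited states. Summing (5) over states gives $N\rho^\top D+\hat\xi^\top D=\sum_s\hat\zeta(s)$. Taking expectations proves (1).

**Part (a).** Put $\lambda=\lceil H\rceil+1$, and call a step $t\in\{0,\dots,T\}$ *late* if $T-t<\lambda$. Each trajectory has at most $\lambda$ late steps. Given the history at any step, that step is late with probability at least $1-\gamma^{\lambda-1}\ge1/2$.

Let $M$ be the sum of $C_t$ over all late steps in the dataset. Let $W(s)$ be the sum of $A_t^2$ over late visits to $s$. Define

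$$Z_1=\hat\xi^\top(M+\lambda I)^{-1}\hat\xi,\qquad Z_2=\sum_s\frac{\hat\zeta(s)^2}{W(s)+\lambda}.$$

Lemma 5 with $\alpha=2$ gives $\mathbb EZ_1\le12|\mathcal S|$. By (2), it also applies to each coordinate of $\hat\zeta$ with $\alpha=8H$, giving $\mathbb EZ_2\le48H|\mathcal S|$.

Put $J=\hat{\mathcal E}(D)+\lambda|\mathcal S|$ and take $f=D$ in Lemma 4. Cauchy–Schwarz gives

$$|\hat\xi^\top D|\le\sqrt{Z_1J},\qquad|\hat\xi^\top\Phi|\le\sqrt{17Z_1J},\qquad\sum_s|D(s)\hat\zeta(s)|\le\sqrt{8Z_2J}.$$

Sum (3) over the dataset, and use (5) together with $|2\psi D+D^2/w^2|\le5|D|$. This yields

$$J\le\lambda|\mathcal S|+4\sqrt{17Z_1J}+20\sqrt{8Z_2J},$$

so $J\lesssim\lambda|\mathcal S|+Z_1+Z_2$. Therefore $\mathbb EJ\lesssim H|\mathcal S|$, and (1) gives

$$|\Delta_N|\le\frac HN\sqrt{\mathbb EZ_1\,\mathbb EJ}\lesssim\frac{|\mathcal S|H^{3/2}}N.$$

**Part (b).** There are now $|\mathcal S|H$ states. The vector $\nu_t$ is the undiscounted law of the next state, and $\nu_H=0$. Lemma 4 and identities (1) and (5) are unchanged.

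Treat every step as late and take $\lambda=1$. Within a trajectory, the matrices $C_t$ occupy disjoint diagonal blocks, so $\sum_tC_t\preceq I$. Each state is visited at most once, so $\zeta(s)^2$ equals the trajectory's contribution to $W(s)$. Lemma 5 therefore applies to both $Z_1$ and $Z_2$ with $\alpha=1$. The same calculation gives $\mathbb EZ_1,\mathbb EJ\lesssim|\mathcal S|H$, which proves the claim. ∎

## B Proof of Upper Bounds in Section 5

### B.1 Proof of Lemma 1

Put $\tilde L=\hat L-N\bar L$. By (5), $D=G(\hat\zeta-\tilde LD)/N$. Independence gives $\mathbb E\hat\xi^\top G\hat\zeta=N\,\mathbb E\xi^\top G\zeta$, so (1) becomes

$$\Delta_N-\frac\kappa N=-\frac H{N^2}\,\mathbb E\big[\hat\xi^\top G\tilde LD\big].$$

Write $|\cdot|$ for the sum of absolute entries. The entries of $G$ are at most $H/d_{\min}$. Since $\|D\|_\infty\le1$, the formula for $D$ implies $\|D\|_\infty\le H(|\hat\zeta|+|\tilde L|)/(Nd_{\min})$. The remainder is thus at most

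$$\frac{H^3}{N^3d_{\min}^2}\,\mathbb E\Big[|\hat\xi|\,|\tilde L|\,\big(|\hat\zeta|+|\tilde L|\big)\Big].$$

Every entry of $\hat\xi,\hat\zeta,\tilde L$ is a sum of $N$ independent centered variables with fourth moment $O(H^4)$. Its $L^3$ norm is therefore $O(H\sqrt N)$. Hölder's inequality bounds the last expectation by $O(|\mathcal S|^5H^3N^{3/2})$. ∎

### B.2 Proof of Lemma 2

We use Doob's downcrossing inequality (Chung, 2001, §9.4). For a nonnegative supermartingale started at $y_0$, it bounds the expected number of downcrossings of any interval of length $\epsilon$ by $y_0/\epsilon$.

Fix $z,y$, and condition on the stationary policy $\pi$ that generates the trajectory. Let $d^\pi$ be its expected counts and put $c_\pi=\sum_a\pi(a|y)c(y,a)$. Let $f(s)\in[0,H]$ be its expected number of visits to $y$ from $s$.

The part of $\zeta_c(y)$ collected through time $t$ is known before $s_{t+1}$ is drawn. The rest has conditional mean $c_\pi f(s_{t+1})$. Hence

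$$\mathbb E^\pi[\xi(z)\zeta_c(y)]=c_\pi\,\mathbb E^\pi\sum_{t=0}^T\mathbb I\{s_{t+1}=z\}\big(f(z)-\nu_t^\top f\big).$$

The sequence $\nu_0^\top f,\ f(s_1),\ \nu_1^\top f,\ f(s_2),\dots$ is a nonnegative supermartingale that starts at $d^\pi(y)$ and ends at zero. A step with $s_{t+1}=z$ and $|f(z)-\nu_t^\top f|>\epsilon$ either downcrosses $[f(z),f(z)+\epsilon]$ or upcrosses $[f(z)-\epsilon,f(z)]$. Every upcrossing is followed by a downcrossing. The expected number of such steps is therefore at most

$$\min\{d^\pi(z),\ 2d^\pi(y)/\epsilon\}.$$

Integrate over $\epsilon\in(0,H]$, splitting at $1/(|\mathcal S|H)$, and then average over $\pi$. We obtain

$$\big|\mathbb E[\xi(z)\zeta_c(y)]\big|\le\frac{d(z)}{|\mathcal S|H}+4\log(|\mathcal S|H)\,d(y)\bar c(y).$$

The policy $\pi^{\rm mix}$ visits $z$ with probability at least $d(z)/H$, so $d(y)\ge d(z)g(z,y)/H$. Thus $d(z)G_U(z,y)\le H$. Multiplying the last display by $G_U(z,y)$ and summing proves the lemma. ∎

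### B.3 Proof of Lemma 3

For a fixed $f$, write $\bar{\mathcal E}(f)=\mathbb E\mathcal E(f)$. Taking expectations in Lemma 4 gives

$$\bar{\mathcal E}(f)\le16\sum_s|f(s)|\,|\bar Lf(s)|,\qquad f^\top\Sigma f\le\bar{\mathcal E}(f),\qquad f^\top\Gamma f\le8\bar{\mathcal E}(f).$$

Take $f=G_U\Gamma^{1/2}x$. Then $f=0$ on $U$ and $\bar Lf=\Gamma^{1/2}x$ off $U$. Hence $\bar{\mathcal E}(f)\le16\sqrt{8\bar{\mathcal E}(f)}\,\|x\|_2$, which implies

$$\|\Sigma^{1/2}G_U\Gamma^{1/2}\|_{\rm op}\le46.$$

This includes the case $G_\emptyset=G$. The rows of $\bar L(G-G_U)$ vanish off $U$, so $G-G_U$ has rank at most $|U|$. Consequently, $\Sigma^{1/2}(G-G_U)\Gamma^{1/2}$ has nuclear norm at most $92|U|$.

Using pseudoinverses and (2), write $\xi=\Sigma^{1/2}\xi'$ and $\zeta=\Gamma^{1/2}\zeta'$ with $\mathbb E\xi'\xi'^\top\preceq I$ and $\mathbb E\zeta'\zeta'^\top\preceq4HI$. Then $\|\mathbb E\zeta'\xi'^\top\|_{\rm op}\le2\sqrt H$. Trace duality gives the bound $184\sqrt H\,|U|$. ∎

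### B.4 Proof of Theorem 3

Take $c=A$. We first show that $g(y,y)\bar c(y)\le2$.

Let $u(s)$ be the probability that $\pi^{\rm mix}$ visits $y$ from $s$. Rewards are nonnegative, so $v\ge v(y)u$. It follows that

$$A(y,a)\ge-\Big(1-\gamma\sum_{s'}P(s'|y,a)u(s')\Big).$$

Under $\pi^{\rm mix}(\cdot|y)$, the bracket averages to the probability of never returning to $y$, which is $1/g(y,y)$. Since $A(y,\cdot)$ has mean zero, its mean absolute value is twice the mean of its negative part. This proves the claim.

Now $g_U(z,y)$ is at most $g(y,y)$ times the probability of visiting $y$ before entering $U$. Hence $\sum_yg_U(z,y)\bar c(y)$ is at most twice the expected number of distinct states visited from $z$ before entering $U$.

For $U=\emptyset$, this number is at most $|\mathcal S|$. Lemma 2 then gives $|\kappa|\lesssim|\mathcal S|^2H\log(|\mathcal S|H)$.

Alternatively, include each state in $U$ independently with probability $H^{-1/4}$. Along any fixed path, the expected number of distinct states before $U$ is at most $H^{1/4}$. Averaging Lemmas 2 and 3 over $U$ gives

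$$|\kappa|/H\lesssim|\mathcal S|H^{1/4}\log(|\mathcal S|H)+\sqrt H\cdot|\mathcal S|H^{-1/4}.$$

The statement about $\Delta_N$ follows from Lemma 1. ∎

## C Proof of Lower Bounds

### C.1 The Hard Instance

Fix an integer $k\ge2$, an even integer $m\ge4$ with $4k^2m^2\le H$, and $\theta\in[-1,1]$. Put $\omega=2\pi/m$ and $p=m^{-2}$. The states are:

- an initial state $o$;
- *counter* states $(x,\sigma)$ with $x\in\mathbb Z$, $\sigma=\pm1$ and $|x-\sigma|<k$;
- *ring* states $j\in\mathbb Z_m$;
- two absorbing states, *safe* and *fail*.

The reward is $0$ at *fail* and $1$ elsewhere. The expert always plays action ${\rm E}$, and the behavior policy always plays action $\beta$. In the table below, $\sigma'$ is a fresh fair sign, and all unassigned probability goes to *safe*.

| State | Action ${\rm E}$ | Action $\beta$ |
|---|---|---|
| $o$ | $(\sigma',\sigma')$ w.p. $(1-\eta)/\ell$ | a counter state drawn from $\chi$, w.p. $\eta$ |
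| $(x,\sigma)$ | $(x+\sigma',\sigma')$ if $-k<x<k$; a uniform ring state if $x=k$ | ring state $j$ w.p. $(1+\sigma\sin\omega j)/m$ |
| $j$ | $j+1$ w.p. $1-p'$ | $j-1$ w.p. $1-p$; *fail* w.p. $p(1+\theta\cos\omega j)/2$ |

The expert never reaches *fail*, so it is optimal. It remains to specify $\ell$, $\chi$ and $p'$.

**The counter.** Condition on the expert entering the counter. Let $\ell$ be its expected number of counter visits, $\chi$ the normalized distribution of those visits, and $q$ its probability of entering the ring.

If $\tau$ is the exit time of simple random walk from $(-k,k)$, then $\ell=\mathbb E\sum_{t=0}^{\tau-1}\gamma^t$ and $q=\frac12\mathbb E\gamma^\tau$. From $\mathbb E\tau=k^2$ and $\mathbb E\tau^2\le2k^4$ we get

$$k^2/2\le\ell\le k^2,\qquad1/4\le q\le1/2.$$

By reflection, $\sigma$ is a fair sign under $\chi$. Put $\mu=\gamma\eta(1-\eta)/\ell$. Each source contributes $\mu\ell\chi$ to $d$ on the counter, so $\pi^{\rm mix}$ plays $\beta$ there with probability $1/2$.

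**The ring.** Both sources have uniform expected counts on the ring. Their total contributions to $d$ are $R_{\rm E}=\mu qT_{\rm E}$ and $R_\beta=\mu\ell\gamma T_\beta$, where

$$T_{\rm E}=\frac1{1-\gamma'},\qquad\gamma'=\gamma(1-p'),\qquad T_\beta=\frac1{1-\gamma(1-p)}\in[m^2/2,m^2].$$

Choose $p'$ so that $(1-p')R_{\rm E}=(1-p)R_\beta$. This is possible by continuity: the left side is $\mu qH\ge R_\beta$ at $p'=0$ and is zero at $p'=1$. The equation implies $T_{\rm E}\ge k^2m^2/3$, and hence $p'\le1/T_{\rm E}\le p$.

With $R=R_{\rm E}+R_\beta$, the action probabilities $R_{\rm E}/R$ and $R_\beta/R$ lie in $[1/3,2/3]$. The policy $\pi^{\rm mix}$ moves to either neighbor with the same probability $b=\gamma'R_{\rm E}/R$, and $1-2b\asymp m^{-2}$. On the ring, $g$ therefore multiplies constants by $g_0$, and multiplies $\sin\omega j$ and $\cos\omega j$ by $g_1$, where

$$g_0=\frac1{1-2b}\asymp m^2,\qquad g_1=\frac1{1-2b\cos\omega}\asymp m^2.$$

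An expert that enters the counter visits each counter state, and *safe*, with probability bounded below by a constant. A behavior episode that enters the counter fails with probability bounded below by a constant. Together with $d(j)=R/m$, this gives

$$d_{\min}\gtrsim\mu\gtrsim\eta(1-\eta)/H.\tag{6}$$

### C.2 Computing the Coefficient

**Advantages.** Under $\pi^{\rm mix}$, the quantity $1-v$ is the probability of reaching *fail*. On the ring it equals $F_0+\theta F_1\cos\omega j$, where $F_i=\gamma pR_\beta g_i/(2R)\asymp1$.

Every law used to enter the ring is orthogonal to $\cos\omega j$. Thus $A=A^0+\theta A^1$, where $A^0$ is the advantage at $\theta=0$ and $A^1$ vanishes off the ring. On the ring,

$$A^0(j,{\rm E})=\frac{F_0}{T_{\rm E}},\qquad A^1(j,{\rm E})=F_1\big[(1-\gamma'\cos\omega)\cos\omega j+\gamma'\sin\omega\,\sin\omega j\big].$$

The values at action $\beta$ are these multiplied by $-R_{\rm E}/R_\beta$. In particular, $|A^1|\lesssim1/m$. Writing $\zeta^i=\zeta_{A^i}$, we have

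$$\kappa/H=B_0+\theta B_1,\qquad B_i=\mathbb E[\xi^\top G\zeta^i].$$

The absorbing states contribute nothing: $\zeta^i$ vanishes there, and $G(z,y)=0$ when $z$ is absorbing and $y\ne z$. Therefore $B_0$ and $B_1$ do not depend on $\theta$. Also $\xi(o)=0$. We split $B_1$ according to the remaining coordinates of $\xi$.

**Ring coordinates.** Rotate the ring part of a trajectory by $m/2$. For a behavior episode, also flip the sign $\sigma$ that determines its entry law. This preserves the joint distribution of the entry law and the ring path. It rotates the ring coordinates of $\xi$, and it rotates and negates $\zeta^1$. Since $G$ is rotation invariant on the ring, these coordinates contribute zero.

**Counter coordinates.** From $z=(x,\sigma)$, the policy $\pi^{\rm mix}$ enters the ring at $j$ with probability $\big(u(z)+\frac12\gamma\sigma\sin\omega j\big)/m$, where $u(z)$ is its total entry probability. Indeed, it plays $\beta$ immediately with probability $1/2$, and every later sign is conditionally fair. Hence

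$$G(z,j)=\frac1R\Big(g_0u(z)+\frac{\gamma g_1}2\,\sigma\sin\omega j\Big).\tag{7}$$

In a behavior episode, the counter coordinates of $\xi$ have total absolute value at most $2$. These episodes therefore contribute $O\big((m^2/R)(R_\beta/m)\big)=O(m)$ in absolute value.

An expert episode contributes only if it enters the ring. A trajectory in the pool is of this kind with probability $\mu q$. Given its counter path, $\zeta^1(j)$ has mean $T_{\rm E}A^1(j,{\rm E})/m$. This sums to zero over $j$, so the first term of (7) drops out.

For the second term, $\sum_{(x,\sigma)}\sigma\,\xi(x,\sigma)$ is the sum of the observed signs, because each sign has conditional mean zero. On entering the ring, this sum is exactly $k$. Using $\sum_j\sin^2\omega j=m/2$, the expert's contribution is

$$\mu q\cdot k\cdot\frac{\gamma g_1}{2R}\cdot\frac{T_{\rm E}F_1\gamma'\sin\omega}2=\frac{\gamma\gamma'R_{\rm E}}{4R}\,k\,g_1F_1\sin\omega\asymp km.$$

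Consequently, once $k$ exceeds an absolute constant,

$$B_1\gtrsim km.\tag{8}$$

### C.3 Proof of Theorem 2

Take $\theta=1$. Let $k=m$ be the largest even integer with $6m\le|\mathcal S|$ and $4m^4\le H$. The instance has $5m+1$ states, and $m\asymp\min\{|\mathcal S|,H^{1/4}\}$.

From any state, $\pi^{\rm mix}$ spends at most three expected steps in $o$ and the counter, where $|A^0|\le1$. It spends at most $g_0$ expected steps on the ring, where $|A^0|\le2/T_{\rm E}$. Lemma 2 with $U=\emptyset$ and $c=A^0$ thus gives $|B_0|\lesssim m\log H$. By (8) and the hypothesis, the coefficient $\kappa^\circ$ of this instance satisfies $\kappa^\circ\gtrsim Hm^2$ and $\kappa^\circ\ge H$.

Let $\Delta_n^\circ$ be its excess gap with $n$ trajectories. By Lemma 1 and (6), $\Delta_n^\circ\ge\kappa^\circ/(2n)$ once $n$ exceeds a fixed power of $H/(\eta(1-\eta))$.

Now take $K=\lfloor|\mathcal S|/(6m)\rfloor$ disjoint copies, start in a uniformly chosen copy, and leave any remaining states unreachable. The clone on each copy uses only that copy's trajectories. Hence

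$$\Delta_N=\mathbb E\,\Delta^\circ_{n},\qquad n\sim\operatorname{Bin}(N,1/K).$$

With probability at least $1-2e^{-N/(8K)}$, we have $n\in[N/(2K),2N/K]$. Otherwise we use $|\Delta_n^\circ|\le H\le\kappa^\circ$. In the stated range of $N$, this gives

$$\Delta_N\gtrsim\frac{K\kappa^\circ}N\gtrsim\frac{|\mathcal S|Hm}N.\qquad∎$$

### C.4 Proof of Proposition 2

Take $m=4$ and $k=\lfloor\sqrt H/8\rfloor$. Remove $x$ from the state, so that the counter has only the two states $\sigma=\pm1$. At these states, replace ${\rm E}$ by three actions: draw another sign, enter the ring uniformly, or move to *safe*. Elsewhere all three act as ${\rm E}$. The expert keeps $x$ in memory and behaves as before. The instance now has nine states and four actions.

The policy $\pi^{\rm mix}$ still plays $\beta$ with probability $1/2$ on the counter, and every new sign is still fair. So (7) and the derivation of (8) are unchanged, and $B_1\gtrsim\sqrt H$. Since $B_0$ does not depend on $\theta$, one of the choices $\theta=\pm1$ gives

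$$|\kappa^\circ|\ge HB_1\gtrsim H^{3/2}.$$

Take $\lfloor|\mathcal S|/9\rfloor$ disjoint copies, and apply the last argument of Section C.3 to $\operatorname{sign}(\kappa^\circ)\,\Delta_N$. ∎
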